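\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{ex}{Example}
\newtheorem{problem}{Problem}
\def\CC{\mathbb{C}}
\def\RR{\mathbb{R}}
\def\X{\mathcal{X}}
\def\Alg{\mathfrak{A}}
\def\ii{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Finite Rank Tests for Ensemble Controllability of a Class of Time-Varying Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when one open-loop input can approximately steer a continuum of time-varying linear systems. The known criterion, due to J.-S. Li, involves the whole singular system of an integral operator. We replace it by a necessary and sufficient rank test on subfamilies of bounded size, for a class of systems with rational or trigonometric time dependence. The system matrix is real or skew-Hermitian and satisfies a spectral gap condition at its multiple poles. If the parameter does not affect the exponential growth of solutions at the poles, nothing more is needed in the skew-Hermitian case, and irreducibility suffices in the real case. Otherwise we assume analytic dependence on a parameter in a convex set, irreducibility, and the absence of isomonodromic directions. The test allows any number of parameters, holds in the uniform norm and in $L_p$, $1\le p<\infty$, and also decides individual targets. We further show that two isomonodromic directions on an open set rule out controllability of a smooth rational ensemble. As an application, a suitable sinusoidal modulation makes an analytic single-input ensemble of order $n$, with $n(n+1)/2+1$ parameters, uniformly controllable.
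\end{abstract}

\section{Introduction}
A pulse in a magnetic resonance experiment acts on many spins at once, and their frequencies and couplings differ. The same situation arises when an open-loop input is designed for a plant with unknown constants. Ensemble control \cite{LiKhaneja,Li} treats such problems as the steering of a parameterized family by a common input. In the linear case the family is
\begin{equation}\label{eq:sys}
\frac{d}{dt}X(t,s)=A(t,s)X(t,s)+B(t,s)u(t),\qquad t\in[0,T],\quad s\in K,
\end{equation}
with $X\in\CC^n$ and $u\in\CC^m$. Let $\Phi$ be the transition matrix, and put
$$h(t,s)=\Phi(0,t;s)B(t,s),\qquad (Lu)(s)=\int_0^T h(t,s)u(t)\,dt .$$
A transfer from $X_0$ to $X_F$ amounts to solving $Lu=\xi$, where $\xi=\Phi(0,T;\cdot)X_F-X_0$.

For an interval $K$ and the $L_2$ norm, the main theorem of Li \cite{Li} says that this equation is solvable exactly when
\begin{equation}\label{eq:picard}
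\sum_j\sigma_j^{-2}|\langle\xi,\nu_j\rangle|^2<\infty\qquad\text{and}\qquad \xi\in\overline{\mathcal R(L)},
\end{equation}
where $(\sigma_j,\mu_j,\nu_j)$ is a singular system of $L$. The second condition alone governs approximate steering. The theorem is a good basis for computing controls \cite{Zlotnik}. It does not, however, tell us how to recognize $\overline{\mathcal R(L)}$ from $A$ and $B$.

Explicit conditions have since been found for time-invariant systems \cite{Helmke,LiQi,LiZhangTie,Dirr}; see \cite{Wirth} for recent references. Closest to our result is the rank test of Li, Zhang and Tie \cite{LiZhangTie}, which concerns one parameter and real spectra and compares the members that share an eigenvalue. For several parameters, Chen \cite{Chen} proved that a real-analytic time-invariant ensemble is never controllable, uniformly or in $L_p$ with $p\ge2$, if $K$ contains an open subset of $\RR^d$, $d\ge2$. We know of no comparable test for time-varying ensembles.

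We give such a test for the class of systems specified in Theorem~\ref{thm:main}. In that class, $\xi\in\overline{\mathcal R(L)}$ if and only if every subfamily of at most $N$ members can be steered exactly to $\xi$, where $N$ depends only on the system and a null set may be discarded in the $L_p$ case. Ensemble controllability thus reduces to the classical rank condition of Silverman and Meadows \cite{SM}. The parameter set may have any dimension, and the uniform norm is included. The result does not cover all the $L_2$ coefficients allowed in \cite{Li}, and Example~\ref{ex:fail} shows that it is false in that generality.

The method is to continue $h$ to complex time. Ramis's density theorem \cite[Ch.~8]{vdPS} describes the Galois group of a linear differential equation through its monodromy and its exponential behavior in sectors. Mitschi and Singer \cite{Mitschi} and Dreyfus \cite{Dreyfus} obtained versions with parameters. Those results concern algebraic or differential relations among solutions. We prove that the relations given by \emph{integration over the parameter} are also preserved by monodromy and by sectorial projections. We then localize these relations, in the spirit of Bishop \cite{Bishop}, by means of Razmyslov's trace identity for Capelli polynomials \cite{Rowen}.

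Section~\ref{sec:basics} describes the class of systems. Section~\ref{sec:main} contains the main theorem, its proof, and a complementary obstruction. Section~\ref{sec:mod} works out the test for sinusoidally modulated systems. An asymptotic construction is left to the Appendix.

\section{Basics of Rational Ensembles}\label{sec:basics}
Let $K$ be a compact metric space. We call \eqref{eq:sys} a \emph{rational ensemble} if
$$A(t,s)=\sum_k\alpha_k(t)A_k(s),\qquad B(t,s)=\sum_k\beta_k(t)B_k(s),$$
where the sums are finite, $\alpha_k,\beta_k$ are rational functions without poles on $[0,T]$, and $A_k,B_k$ are bounded Borel functions. Let $\Sigma$ consist of $\infty$, the poles of the $\alpha_k$ and $\beta_k$, and their complex conjugates.

The state space $\X$ is either $L_p(\mu;\CC^n)$, with $1\le p<\infty$ and $\mu$ a finite Borel measure on $K$, or $C(K;\CC^n)$. In the second case $A_k$ and $B_k$ are assumed continuous. A subset of $K$ is \emph{negligible} if it is $\mu$-null in the first case, and if it is empty in the second.

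\begin{defn}
The family \eqref{eq:sys} is \emph{ensemble controllable} on $\X$ if $L:L_2([0,T];\CC^m)\to\X$ has dense range.
\end{defn}

Equivalently, every initial state can be brought arbitrarily close to every target. If the system and the states are real, one may replace a control by its real part.

\begin{defn}\label{def:sep}
A rational ensemble is \emph{separated} if the following holds at each $t_*\in\Sigma$. For some integer $k\ge1$ put $t=t_*+z^{-k}$, or $t=z^k$ if $t_*=\infty$. There is a matrix $H(z,s)$, Borel in $s$ and holomorphic for $|z|>R_0$, such that $X=HY$ turns $\dot X=AX$ into
\begin{equation}\label{eq:normal}
\frac{dY}{dz}=\big(\partial_zQ(z,s)+E(z,s)\big)Y,\qquad \|E\|\le c/|z|,\qquad \|H^{\pm1}\|\le|z|^c .
\end{equation}
Here $Q=\diag(q_1I_{n_1},q_2I_{n_2},\dots)$, and $q_j=\lambda_j(s)z^r+\cdots$ is a polynomial of degree at most $r$, $r\ge1$, with bounded Borel coefficients and no constant term. Moreover, for some $\omega$ with $|\omega|=1$,
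\begin{equation}\label{eq:gap}
\text{the sets }\{\im(\lambda_j(s)/\omega):s\in K\}\text{ lie in pairwise disjoint compact intervals.}
\end{equation}
The numbers $k,r,n_j,c,R_0$ are independent of $s$. If every $Q$ is independent of $s$, we say that the \emph{exponential parts are fixed}.
\end{defn}

\begin{rmk}\label{rmk:scope}
Where $A\,dt$ has at most a simple pole, Definition~\ref{def:sep} holds with $H=I$ and $Q=0$. At a multiple pole it holds whenever the leading coefficient is diagonal with entries satisfying \eqref{eq:gap}. Indeed, finitely many steps of the usual formal diagonalization \cite{Wasow} then produce $H$.

Reparameterizing time does not change $\overline{\mathcal R(L)}$. For coefficients analytic in $t$, neither does shortening $[0,T]$, because an analytic function $t\mapsto\ell(h(t,\cdot))$, $\ell\in\X^*$, cannot vanish on a subinterval only. Hence time-invariant systems are rational, with simple poles, in the time $e^t-1$. Systems whose coefficients are trigonometric polynomials are rational in the time $\tan(t/2)$.
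\end{rmk}

\begin{defn}
The member $s$ is \emph{irreducible} if no $\CC(t)$-subspace of $\CC(t)^n$, other than $0$ and $\CC(t)^n$, is invariant under $D_s=\frac{d}{dt}-A(t,s)$. When $K\subset\RR^d$ and $A$ is differentiable in $s$, a vector $v\in\RR^d$ is an \emph{isomonodromic direction} at $s$ if some rational matrix $\Theta(t)$ satisfies
\begin{equation}\label{eq:iso}
\partial_vA(t,s)=\dot\Theta+[\Theta,A(t,s)] .
\end{equation}
\end{defn}

Equation \eqref{eq:iso} is the deformation equation of \cite{JMU}. It says that, to first order, moving $s$ along $v$ is a rational change of coordinates. Being a linear differential equation for $\Theta$, it allows poles only in $\Sigma$.

The following examples show why the main theorem needs hypotheses.

\begin{ex}\label{ex:fail}\rm
In each family below, every finite subfamily is controllable, since distinct exponentials $e^{-st}$ are linearly independent over the polynomials. Each family is separated, the first two in the time $e^t-1$ with fixed exponential parts. None is ensemble controllable, uniformly or in $L_p$ of Lebesgue measure.
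\begin{enumerate}
\item \emph{Real but reducible.} Let $\dot x_1=sx_1+x_2$, $\dot x_2=sx_2+u$, $s\in[0,1]$. Then $h_1=\partial_sh_2$, so $\int(\varphi h_1+\varphi'h_2)\,ds=0$ for every $\varphi\in C_c^\infty(0,1)$.
\item \emph{Irreducible, but neither real nor skew-Hermitian.} Let $\dot x=sx+u$ with $s$ in the closed unit disc, as in \cite{Chen}. The area integral of $s\,h(t,s)=se^{-st}$ is zero.
\item \emph{Real and irreducible, with a moving exponential part and an isomonodromic direction.} Let $\dot x=sx+(2\varphi'(s)-t\varphi(s))u$, where $\varphi=s(1-s)$ and $s\in[0,1]$. Here $Q=st$ and $\Theta=t$. Since $\varphi h=\partial_s(\varphi^2e^{-st})$, we have $\int\varphi h\,ds=0$.
\end{enumerate}
\end{ex}

\section{Monodromy and Ensemble Controllability}\label{sec:main}
For distinct $s_1,\dots,s_l\in K$, let $\mathbf B$, $\mathbf h$ and $\boldsymbol\xi$ be obtained by stacking the values of $B$, $h$ and $\xi$ at these points. Put
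$$\mathbf D=\diag(D_{s_1},\dots,D_{s_l}),\qquad \mathbf W=\int_0^T\mathbf h(t)\mathbf h(t)^\dagger dt .$$
A single control achieves $(Lu)(s_i)=\xi(s_i)$ for all $i$ exactly when $\boldsymbol\xi\in\mathcal R(\mathbf W)$. Below, ``real'' and ``skew-Hermitian'' refer to real $t$ and all $s\in K$.

\begin{thm}\label{thm:main}
Let \eqref{eq:sys} be a separated rational ensemble satisfying one of the following.
\begin{enumerate}
\item[(a)] The exponential parts are fixed and $A$ is skew-Hermitian.
\item[(b)] The exponential parts are fixed, $A$ is real, and the members outside a negligible set are irreducible.
\item[(c)] $A$ is real or skew-Hermitian, $K\subset\RR^d$ is convex with nonempty interior, and $\mu$ is Lebesgue measure. The matrices $A_k,H,Q$ extend holomorphically in $s$ to a complex neighborhood of $K$, with the bounds of Definition~\ref{def:sep}. At least one member (if $\X=L_p$), or every member (if $\X=C$), is irreducible and has no nonzero isomonodromic direction.
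\end{enumerate}
Then there is an integer $N$ with the following property. A function $\xi\in\X$ lies in $\overline{\mathcal R(L)}$ if and only if, outside some negligible set, any $l\le N$ distinct parameters satisfy
\begin{equation}\label{eq:finite}
\boldsymbol\xi\in\mathcal R(\mathbf W).
\end{equation}
Moreover, the following are equivalent.
\begin{enumerate}
\item[(i)] The family is ensemble controllable on $\X$.
\item[(ii)] Outside some negligible set, any $l\le N$ distinct parameters satisfy
\begin{equation}\label{eq:rank}
\operatorname{rank}_{\CC(t)}\big[\mathbf B\,\big|\,\mathbf D\mathbf B\,\big|\cdots\big|\,\mathbf D^{ln-1}\mathbf B\big]=ln .
\end{equation}
\item[(iii)] Outside some negligible set, no $l\le N$ distinct parameters admit rational $n\times n$ matrices $G_1,\dots,G_l$, not all zero, with
\begin{equation}\label{eq:hautus}
\dot G_i=A(t,s_1)G_i-G_iA(t,s_i),\qquad \sum_{i=1}^lG_i(t)B(t,s_i)=0 .
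\end{equation}
\end{enumerate}
\end{thm}

The proof rests on an algebra of matrix functions of $s$, which we construct first.

\subsection{Preliminaries}
Throughout this subsection the ensemble is separated, and $A$ is real or skew-Hermitian. The matrices $\Phi(t,0;s)$ and $h(t,s)$ continue holomorphically to the universal cover $\mathcal U$ of $\CC\setminus\Sigma$, based at $t=0$. They are locally bounded in $t$, uniformly in $s$. Continuation along a loop $\gamma$ replaces $\Phi(t,0;s)$ by $\Phi(t,0;s)M_\gamma(s)$, where $M_\gamma$ is the monodromy matrix.

\begin{defn}\label{def:frame}
A \emph{frame} is a holomorphic map $\tau$ from a neighborhood of a half-plane $\re w\ge R$, $R\ge2$, into $\mathcal U$, together with a factorization
\begin{equation}\label{eq:frame}
\Phi(\tau(w),0;s)=W(w,s)\,e^{Q(w,s)}\,\Gamma(s),\qquad Q=\sum_jq_j\Pi_j ,
\end{equation}
where the $\Pi_j$ project onto complementary blocks of coordinates. The factors are holomorphic in $w$ and Borel in $s$. We require, uniformly in $s$, that
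\begin{enumerate}
\item $\Gamma^{\pm1}$ be bounded, and $W^{\pm1}$ and $B(\tau(w),s)$ be bounded by a power of $|w|$;
\item $q_j=\hat\lambda_j(s)w+o(|w|)$, with $\hat\lambda_j$ bounded and the sets $\im\hat\lambda_j(K)$ in pairwise disjoint compact intervals.
\end{enumerate}
The \emph{projections} of the frame are $P_j=\Gamma^{-1}\Pi_j\Gamma$.
\end{defn}

\begin{prop}\label{prop:frames}
For each $t_*\in\Sigma$ there are finitely many frames in which $w$ is a unimodular multiple of $z^r$ and $Q$ is the matrix in \eqref{eq:normal}. Their open sectors of directions cover all directions of the $z$-plane, and their images cover a neighborhood of $z=\infty$. In case (c), $W$ and $\Gamma$ are holomorphic in $s$ near $K$, with the same bounds.
\end{prop}
{\it Proof.} This is carried out in Appendix~\ref{apd}. \hfill$\Box$

Each of these frames has a reflection, with $\tau^\sharp(w)=\overline{\tau(\bar w)}$. If $A$ is real, then $\Phi(\bar t,0;s)=\overline{\Phi(t,0;s)}$. Conjugating \eqref{eq:frame} at $\bar w$ gives a frame with projections $\overline{P_j}$, and $\overline{M_\gamma}=M_{\bar\gamma}$. If $A$ is skew-Hermitian, then $\Phi(\bar t,0;s)=(\Phi(t,0;s)^\dagger)^{-1}$. Taking the inverse adjoint of \eqref{eq:frame} at $\bar w$ gives a frame with projections $P_j^\dagger$, and $M_\gamma^\dagger=M_{\bar\gamma}^{-1}$.

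Let $\Alg$ be the unital complex algebra of bounded Borel matrix functions generated by all $M_\gamma$ and by the projections of these frames and of their reflections. It has a countable basis. It is closed under entrywise conjugation in the real case and under adjoints in the skew-Hermitian case. Write $\Alg(s)=\{a(s):a\in\Alg\}$.

For a finite positive Borel measure $\nu$ on $K$, let $\mathcal N(\nu)$ be the space of bounded Borel row vectors $g$ such that
$$\int_K g(s)h(t,s)\,d\nu(s)=0,\qquad t\in[0,T].$$
The next result is the key step. We use Carlson's theorem \cite[\S5.8]{Titchmarsh}: a function that is holomorphic and of exponential type in a closed half-plane, and that decays exponentially in both directions along the boundary line, is zero.

\begin{prop}\label{prop:inv}
If $g\in\mathcal N(\nu)$ and $a\in\Alg$, then $ga\in\mathcal N(\nu)$.
\end{prop}
{\it Proof.} The integral $\int gh\,d\nu$ is holomorphic on $\mathcal U$, so it vanishes there. Continuation along $\gamma$ gives $gM_\gamma^{-1}\in\mathcal N(\nu)$ for every $\gamma$.

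Now take a frame, and number its blocks so that $\im\hat\lambda_j\in[a_j,b_j]$ with $b_{j-1}<a_j$. Put
$$F_j(w)=\int gP_j\,h(\tau(w),\cdot)\,d\nu=\int e^{-q_j}\,g\,\Gamma^{-1}\Pi_jW^{-1}B\,d\nu .$$
These functions have exponential type in $\re w\ge R$, and their sum is zero. On the boundary,
$$\|F_j(R+\ii y)\|\le e^{b_jy+o(y)}\ \ (y\to+\infty),\qquad \|F_j(R+\ii y)\|\le e^{a_jy+o(|y|)}\ \ (y\to-\infty).$$
Suppose that $j$ is the largest index with $F_j\not\equiv0$. Then $j\ge2$ and $F_j=-\sum_{i<j}F_i$, so the first bound improves to $e^{b_{j-1}y+o(y)}$. For $b_{j-1}<\kappa<a_j$, the function $e^{\ii\kappa w}F_j(w)$ therefore decays exponentially in both directions along the boundary. By Carlson's theorem it is zero, a contradiction. Thus every $F_j$ vanishes. Continuing back to $[0,T]$ gives $gP_j\in\mathcal N(\nu)$. \hfill$\Box$

The following lemma relates $\Alg$ to the coefficients of the system. Parts 1 and 2 are forms of Ramis's theorem, and part 3 is an infinitesimal form of the isomonodromy criteria in \cite{JMU,Dreyfus}. We prove them for our generators, with the uniform bound that we need.

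\begin{lem}\label{lem:alg}
\begin{enumerate}
\item If the exponential parts are fixed, there is a finite-dimensional space $\mathcal G$ of rational matrices with the following property. Whenever $s,s_0\in K$ and $Ja(s)=a(s_0)J$ for all $a\in\Alg$, the matrix $G(t)=\Phi(t,0;s_0)J\Phi(0,t;s)$ belongs to $\mathcal G$.
\item The member $s$ is irreducible if and only if $\Alg(s)=\CC^{n\times n}$.
\item In case (c), let $s$ be irreducible and suppose that $\partial_v\tr a(s)=0$ for all $a\in\Alg$. Then $v$ is an isomonodromic direction at $s$.
\end{enumerate}
\end{lem}
{\it Proof.} 1) Since $J$ intertwines the monodromy matrices, $G$ is single-valued. In a frame, $\tilde J=\Gamma(s_0)J\Gamma(s)^{-1}$ commutes with each $\Pi_j$, hence with $e^Q$. So $G=W(w,s_0)\tilde JW(w,s)^{-1}$ grows at most like a fixed power of $|w|$. By Proposition~\ref{prop:frames}, $G$ has at each point of $\Sigma$ at most a pole, of order bounded independently of $s,s_0,J$.

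2) Suppose that $\Alg(s)\ne\CC^{n\times n}$. By Burnside's theorem it has an invariant subspace $V$ of dimension $k$, $0<k<n$. Let $\psi(t)\in\bigwedge^k\CC^n$ be the wedge product of the images under $\Phi(t,0;s)$ of a basis of $V$. Continuation along a loop multiplies $\psi$ by a nonzero constant.

In a frame at $t_*$, the space $\Gamma(s)V$ is a direct sum of subspaces of the blocks, of dimensions $d_j$ say. With $q=\sum d_jq_j$, the bounds on $W^{\pm1}$ give
$$\log\|\psi\|=\re q(z)+O(\log|z|).$$
If two frames overlap in an open sector, the real part of the difference of their polynomials $q$ is $O(\log|z|)$ there. The polynomials have no constant term, so they coincide. Hence a single $q$ serves all frames at $t_*$. For a suitable $\theta\in\CC$, the vector $z^{-\theta}e^{-q}\psi$ is single-valued and of polynomial growth, and so it is meromorphic at $z=\infty$.

The ratios of the coordinates of $\psi$ are single-valued in $t$, and we have just seen that they have no essential singularity in $\Sigma$. They are therefore rational. Thus $\Phi(t,0;s)V$ has a rational basis. Its span is $D_s$-invariant, and $s$ is reducible.

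Conversely, let the columns of a polynomial matrix $\tilde B$ be a basis of a proper nonzero $D_s$-invariant subspace. Since $\frac{d}{dt}(\Phi(0,t;s)\tilde B)=\Phi(0,t;s)D_s\tilde B$, the column space of $\Phi(0,t;s)\tilde B(t)$ is a constant proper subspace $V\neq0$, except at finitely many $t\in[0,T]$. Apply Proposition~\ref{prop:inv} with $\tilde B$ in place of $B$ and with $\nu$ the point mass at $s$. It shows that the annihilator of $V$, and hence $V$, is invariant under $\Alg(s)$.

3) Put $\delta(a)=\partial_va(s)$. If $a(s)=0$, then $\tr(\delta(a)b(s))=\partial_v\tr(ab)(s)=0$ for all $b\in\Alg$, so $\delta(a)=0$ by part 2. Hence $\delta$ induces a derivation of $\CC^{n\times n}$. Such a derivation is inner, so $\delta(a)=[\Theta_0,a(s)]$ for a constant matrix $\Theta_0$. With $\Phi=\Phi(t,0;s)$, define
$$\Theta=(\partial_v\Phi)\Phi^{-1}+\Phi\Theta_0\Phi^{-1}.$$
Differentiation shows that $\Theta$ satisfies \eqref{eq:iso}. It is single-valued because $\partial_vM_\gamma=[\Theta_0,M_\gamma]$. In a frame, the identity $\partial_vP_j=[\Theta_0,P_j]$ says that $\tilde\Theta=(\partial_v\Gamma)\Gamma^{-1}+\Gamma\Theta_0\Gamma^{-1}$ commutes with $\Pi_j$. Therefore
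$$\Theta=(\partial_vW)W^{-1}+W(\partial_vQ+\tilde\Theta)W^{-1}.$$
By Cauchy's estimate in $s$, this has polynomial growth. So $\Theta$ is rational. \hfill$\Box$

\medskip
{\it Proof of Theorem~\ref{thm:main}.} We begin with the criterion \eqref{eq:finite}.

{\it Necessity:} If $\xi\in\overline{\mathcal R(L)}$, some sequence $Lu_k$ converges to $\xi$ at every point outside a negligible set. At finitely many such points the stacked values of $Lu_k$ lie in $\mathcal R(\mathbf W)$, which is closed. This gives \eqref{eq:finite}, for every $l$.

{\it Sufficiency:} Assume \eqref{eq:finite}, with the integer $N$ chosen in Step 3 below. A functional on $\X$ that vanishes on $\mathcal R(L)$ has the form $\eta\mapsto\int g\eta\,d\nu$ with $g\in\mathcal N(\nu)$. Here $\X\subset L_1(\nu)$, and negligible sets are $\nu$-null. By the Hahn--Banach theorem it suffices to prove $\int g\xi\,d\nu=0$. We discard from $K$ the negligible set attached to \eqref{eq:finite}.

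\emph{Step 1: Irreducible blocks.} In cases (b) and (c), $\Alg(s)=\CC^{n\times n}$ outside a negligible set, which we also discard. This follows from Lemma~\ref{lem:alg}. In case (c) with $\X=L_p$, we use in addition that $n^2$ analytic matrix functions which form a basis at one point do so almost everywhere. In these cases put $U(s)=I$.

In case (a), $\Alg(s)$ is closed under adjoints. So there is a unitary $U(s)$ that makes all $U^\dagger a(s)U$ block diagonal, with irreducible blocks. The admissible choices of $s$, $U$ and block sizes form a Borel set. By the Jankov--von Neumann selection theorem \cite[Thm.~18.1]{Kechris}, we may take $U$ and the block sizes to be Borel functions of $s$ after discarding a $\nu$-null set.

Let $\Omega$ be the set of pairs $x=(s,i)$, where $i$ labels a block at $s$. Give it the product $\tilde\nu$ of $\nu$ and counting measure. Denote by $a_x,g_x,h_x,\xi_x$ the corresponding blocks of $U^\dagger aU$, $gU$, $U^\dagger h$, $U^\dagger\xi$. Proposition~\ref{prop:inv} reads
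\begin{equation}\label{eq:global}
\int_\Omega g_xa_xh_x(t)\,d\tilde\nu=0,\qquad a\in\Alg,\quad t\in[0,T].
\end{equation}
Define $\chi(x)=(\tr a_x)_a$, where $a$ runs through a countable basis of $\Alg$. This map takes values in a compact product of discs. Irreducible representations with the same traces are equivalent. Hence the representations $a\mapsto a_x$ on a fiber of $\chi$ are all equivalent, and in particular have the same size. Disintegrate $\tilde\nu=\int\nu_y\,d\rho(y)$, where $\rho=\chi_*\tilde\nu$ and $\nu_y$ is carried by $\chi^{-1}(y)$.

\emph{Step 2: Localization.} We claim that, for $\rho$-almost every $y$,
\begin{equation}\label{eq:local}
\int g_xa_xh_x(t)\,d\nu_y=0,\qquad a\in\Alg,\quad t\in[0,T].
\end{equation}
We use downward induction on the block size $k$, starting from $k=n$. If the claim holds for sizes larger than $k$, then \eqref{eq:global} holds with $\Omega$ replaced by the set $\Omega_k$ of blocks of size at most $k$. Let $\mathfrak J\subset\Alg$ be the linear span of the values on $\Alg$ of the Capelli polynomial
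$$\operatorname{Cap}(a_1,\dots,a_{k^2};b_0,\dots,b_{k^2})=\sum_\pi\operatorname{sgn}(\pi)\,b_0a_{\pi(1)}b_1\cdots a_{\pi(k^2)}b_{k^2}.$$
This polynomial is multilinear and alternating in the $a_i$, and we need three of its properties.
\begin{itemize}
\item It vanishes on matrices of size less than $k$, since the $a_i$ are then linearly dependent.
\item Its values on $k\times k$ matrices span $\CC^{k\times k}$. To obtain a given matrix unit, take the $a_i$ to be all the matrix units, and choose matrix units $b_i$ so that only the identity permutation contributes.
\item On $k\times k$ matrices, $\sum_i\operatorname{Cap}(a_1,\dots,aa_i,\dots,a_{k^2};b)=k\,(\tr a)\operatorname{Cap}(a_1,\dots,a_{k^2};b)$. This holds because left multiplication by $a$ on $\CC^{k\times k}$ has trace $k\tr a$.
\end{itemize}
By the first and third properties, for $f\in\mathfrak J$ and $a\in\Alg$ there is $\tilde f\in\mathfrak J$ with $\tilde f_x=(\tr a_x)f_x$ on all of $\Omega_k$. Consequently
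$$\int_{\Omega_k}\varphi(\chi(x))\,g_xf_xh_x(t)\,d\tilde\nu=0$$
for every polynomial $\varphi$ in the coordinates of $\chi$. By the symmetry of $\Alg$, the conjugate of $x\mapsto\tr a_x$ is again the trace of an element of $\Alg$. The Stone--Weierstrass theorem therefore extends the identity to all continuous $\varphi$ on $\overline{\chi(\Omega)}$.

It follows that $\int g_xf_xh_x(t)\,d\nu_y=0$ for almost every fiber in $\Omega_k$. One exceptional set serves for all $f$ and $t$, since it suffices to treat a countable basis of $\mathfrak J$ and rational $t$. On a fiber of size $k$, the second property provides, for each $a\in\Alg$, an $f\in\mathfrak J$ with $f_x=a_x$ at one point. By equivalence, $f_x=a_x$ on the whole fiber. This proves \eqref{eq:local}.

\emph{Step 3: Fibers have bounded rank.} Let $\mathcal H_y$ be the span of the row functions $t\mapsto c\,h_x(t)$, where $x\in\chi^{-1}(y)$ and $c$ is a constant row. We find $N$, independent of $\xi$, $g$ and $\nu$, such that $\dim\mathcal H_y\le N-1$.

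In cases (a) and (b), fix $x_0=(s_0,i_0)$ in the fiber and let $x=(s,i)$ be any point of it. Extend an equivalence from block $x$ to block $x_0$ by zero on the other blocks at $s$. This gives a matrix $J$ as in part 1 of Lemma~\ref{lem:alg}. For a suitable row $c'$,
$$c\,h_x(t)=c'Jh(t,s)=c'\,\Phi(0,t;s_0)\,G(t)B(t,s),\qquad G\in\mathcal G .$$
All the products $GB(\cdot,s)$ lie in one finite-dimensional space $\mathcal E$ of rational matrices. Hence $N=1+n\dim\mathcal E$ will do.

In case (c), $\Omega$ is a subset of $K$. Let $s$ be irreducible, without nonzero isomonodromic directions. By part 3 of Lemma~\ref{lem:alg}, we can choose $d$ real or imaginary parts of traces that form an analytic map $\chi_0$ with nonzero Jacobian at $s$. In particular, $\chi$ is injective near $s$. If $\X=C$, some finite number $N_1$ of such neighborhoods cover $K$, and each fiber has at most $N_1$ points.

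If $\X=L_p$, we use a single $\chi_0$ and discard the null set on which its Jacobian vanishes. This does not affect \eqref{eq:local}. Every remaining point is isolated in its fiber of $\chi_0$. By Gabrielov's theorem \cite[Sec.~3]{BM}, the fibers of an analytic map restricted to a compact semianalytic set have a bounded number of connected components. Apply this to a finite union of closed balls that covers $K$ and lies in the domain of $\chi_0$. Again each fiber has at most some number $N_1$ of points. In both situations $N=1+nN_1$ will do.

\emph{Step 4: Each fiber can be steered exactly.} Choose a basis $\{c_ih_{x_i}\}$ of $\mathcal H_y$. By \eqref{eq:finite}, some control $u_y$ satisfies $(Lu_y)_{x_i}=\xi_{x_i}$ for all $i$. For $x$ in the fiber and any row $c$, write $c\,h_x=\sum\theta_ic_ih_{x_i}$. At most $N$ parameters occur in this identity, so a single control steers all of them to $\xi$. Integrating the identity against that control, and then against $u_y$, gives
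$$c\,\xi_x=\sum\theta_ic_i\xi_{x_i}=c\,(Lu_y)_x .$$
Thus $\xi_x=(Lu_y)_x$ on the whole fiber. By \eqref{eq:local} with $a=I$, we get $\int g_x\xi_x\,d\nu_y=0$ for almost every $y$. Integration in $y$ yields $\int g\xi\,d\nu=0$.

{\it Equivalence of (i) and (ii):} For analytic coefficients, \eqref{eq:rank} holds exactly when $\mathbf W$ is invertible \cite{SM}. So (ii) implies \eqref{eq:finite} for every $\xi$, and hence (i). Conversely, assume (i) and apply the necessity part to a countable dense subset of $C(K;\CC^n)$. Outside the union of the resulting negligible sets, each $\mathcal R(\mathbf W)$ contains a dense set of vectors. This proves (ii), for every $l$.

{\it Equivalence of (ii) and (iii):} If \eqref{eq:hautus} holds, then $\mathbf G=[G_1|\cdots|G_l]$ satisfies $\mathbf G\mathbf D=D_{s_1}\mathbf G$. So $\mathbf G\mathbf D^k\mathbf B=0$ for all $k$, and \eqref{eq:rank} fails.

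If \eqref{eq:rank} fails, the columns of all the $\mathbf D^k\mathbf B$ span a proper $\mathbf D$-invariant subspace of $\CC(t)^{ln}$. This subspace has an invariant complement. In case (a), take its orthogonal complement for the form $x(t)^\dagger y(t)$, $t$ real. In cases (b) and (c), Step 1 and Lemma~\ref{lem:alg} allow us to assume that all $s_i$ are irreducible, and a direct sum of simple modules is semisimple. The projection onto the complement is a nonzero rational matrix that commutes with $\mathbf D$ and annihilates $\mathbf B$. After renumbering the $s_i$, its first block row is a nonzero solution of \eqref{eq:hautus}. \hfill$\Box$

\begin{rmk}
On $L_2$, Theorem~\ref{thm:main} decides the second condition in \eqref{eq:picard}. When the answer is positive, the truncated singular value series of \cite{Li} supplies approximating controls. The first condition in \eqref{eq:picard} matters only for exact steering.
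\end{rmk}

\begin{rmk}
The proof also covers a class that is not rational. Let $K$ be an interval, and let $A,B$ be real-analytic in $(t,s)$ and $\theta$-periodic in $t$, with $A$ skew-Hermitian. Suppose that no number is an eigenvalue of $M(s)=\Phi(\theta,0;s)$ for every $s$. Let $\Alg$ be generated by $M$ and $M^{-1}=M^\dagger$. Proposition~\ref{prop:inv} follows from analyticity and $h(t+\theta,s)=M(s)^{-1}h(t,s)$. The blocks are scalar, and a fiber lies over the zeros of $\det(yI-M(\cdot))$ for some $|y|=1$. By Rouch\'e's theorem and compactness, their number is bounded independently of $y$. This replaces Step 3, so the criterion \eqref{eq:finite} holds for these systems too.
\end{rmk}

Case (c) excludes isomonodromic directions. We now show that two of them destroy controllability. This is a time-varying counterpart of Chen's theorem \cite{Chen}. The proof adapts a dimension count familiar from the theory of holonomic functions \cite{Lipshitz}.

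\begin{thm}\label{thm:two}
Let \eqref{eq:sys} be a rational ensemble, with $K\subset\RR^d$ and $\mu$ Lebesgue measure. Suppose that $A_k,B_k$ are $C^\infty$ on a nonempty open subset $O$ of $\RR^d$ contained in $K$, and that each $s\in O$ has two linearly independent isomonodromic directions. Then the family is not ensemble controllable on $\X$.
\end{thm}
{\it Proof.} Consider the solutions $(v,\Theta)$ of \eqref{eq:iso} in which $\Theta$ has poles of order at most $\kappa$. They form the kernel of a finite real matrix that is smooth in $s$, and whose rank is locally constant on a dense open subset of $O$. By Baire's theorem some $s_0$ lies in these subsets for all $\kappa$. Near $s_0$ we thus have smooth solutions $(v_i(s),\Theta_i(t,s))$, $i=1,2$, with $v_1,v_2$ independent.

By uniqueness for linear differential equations, $\Phi=\Phi(t,0;s)$ satisfies $\partial_{v_i}\Phi=\Theta_i(t,s)\Phi-\Phi\Theta_i(0,s)$. Hence the operators $\nabla_i=\partial_{v_i}-\Theta_i(0,s)$, which do not involve $t$, satisfy
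$$\nabla_i(\Phi^{-1}R)=\Phi^{-1}\big(\partial_{v_i}R-\Theta_i(t,s)R\big)$$
for every smooth $R(t,s)$. Therefore $\nabla_1^a\nabla_2^bh=\Phi^{-1}R_{ab}$, where $R_{ab}$ is rational in $t$, with poles in $\Sigma$ of order $O(1+a+b)$.

For $a+b\le k$, these $(k+1)(k+2)/2$ matrices lie in a space of dimension $O(k)$. Take $k$ large, and pass to an open set on which their span has constant dimension. After shrinking it, we have $\sum c_{ab}(s)R_{ab}=0$ with smooth scalars $c_{ab}$, not all zero. The operator $\mathcal P=\sum c_{ab}\nabla_1^a\nabla_2^b$ annihilates $h(t,\cdot)$ for all $t$. It is nonzero, since the independence of $v_1,v_2$ makes its principal symbol nonzero. For a suitable smooth, compactly supported row $\varphi$, the functional $\eta\mapsto\int\varphi\,\mathcal P\eta\,ds$ is nonzero. Integration by parts extends it to a bounded functional on $\X$, which vanishes on $\mathcal R(L)$. \hfill$\Box$

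\section{Control of an Ensemble of Sinusoidally Modulated Systems}\label{sec:mod}
We now apply Theorem~\ref{thm:main} to an uncertain constant system under a periodic modulation. All its hypotheses can be verified by comparing Fourier coefficients.

\begin{problem}\label{prob}\rm
Let $n\ge2$, and let $C=\diag(c_1,\dots,c_n)$ have nonzero real entries. Consider
\begin{equation}\label{eq:mod}
\frac{d}{dt}X(t,s)=\big(S(s)+\varepsilon(s)\,C\cos t\big)X(t,s)+B(s)u(t),
\end{equation}
where $S$, $B$ and $\varepsilon>0$ are real and continuous on $K$. Assume that the sets $c_j\varepsilon(K)$ lie in pairwise disjoint compact intervals. Assume also that the graph of each $S(s)$ is strongly connected, that is, $S(s)$ has no proper nonzero invariant coordinate subspace. Decide whether \eqref{eq:mod} is ensemble controllable on $C(K;\CC^n)$.
\end{problem}

\begin{thm}\label{thm:mod}
Under the assumptions of Problem~\ref{prob}, the following hold for every $T>0$.
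\begin{enumerate}
\item Let $\varepsilon$ be constant. Then \eqref{eq:mod} is ensemble controllable on $C(K;\CC^n)$ if and only if the matrices $G_1B(s_1),\dots,G_lB(s_l)$ are linearly independent whenever $s_1,\dots,s_l$ are distinct and the $G_i$ are invertible diagonal matrices with $S(s_1)=G_iS(s_i)G_i^{-1}$. It suffices to examine $l\le nm+1$.
\item Let the parameter be the pair $s=(S,\varepsilon)$, with $S$ symmetric and having positive off-diagonal entries. Let $K$ be convex with nonempty interior in the space of such pairs, which has dimension $n(n+1)/2+1$. Then \eqref{eq:mod} is ensemble controllable on $C(K;\CC^n)$ if and only if $B(s)\neq0$ for all $s$.
\end{enumerate}
\end{thm}

In part 2, any constant nonzero column $B$ suffices. If the modulation is removed, no real-analytic $B$ with any number of columns gives controllability, by \cite{Chen}.

We work in the time $\tilde t=\tan(t/2)$, so that ``rational'' means rational in $\zeta=e^{\ii t}$. The only singular points are $\tilde t=\pm\ii$, that is, $\zeta=0,\infty$. With $z=1/(\tilde t+\ii)$ we have $\zeta=2\ii z-1$, and the homogeneous equation becomes $dX/dz=(\varepsilon C+O(1/z))X$. The conjugate point behaves in the same way. So the ensemble is separated, with $H=I$ and $Q=\varepsilon Cz$. Rational solutions of \eqref{eq:iso}, and of the differential equations in \eqref{eq:hautus}, are Laurent polynomials in $\zeta$.

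\begin{lem}\label{lem:mod}
Every member of \eqref{eq:mod} is irreducible. A nonzero rational $G$ solves $\dot G=A(t,s_1)G-GA(t,s_2)$ if and only if $\varepsilon(s_1)=\varepsilon(s_2)$, $G$ is constant and diagonal, and $S(s_1)G=GS(s_2)$. Such a $G$ is invertible and unique up to a scalar.
\end{lem}
{\it Proof.} Suppose that there is a $D_s$-invariant subspace of dimension $k$, $0<k<n$. Represent it by a decomposable vector $\psi=\sum_{j=0}^{e}\psi_j\zeta^j\in\bigwedge^k\CC^n$ with coprime polynomial entries and $\psi_e\ne0$. Let $\hat S,\hat C$ be the derivations of $\bigwedge^k\CC^n$ induced by $S,C$. Invariance means that
$$\ii\zeta\frac{d\psi}{d\zeta}=\Big(\hat S+\frac\varepsilon2(\zeta+\zeta^{-1})\hat C+\alpha(\zeta)\Big)\psi$$
for a rational scalar $\alpha$. Since $\psi$ has no zeros, a comparison of orders gives $\alpha=\alpha_{-1}\zeta^{-1}+\alpha_0+\alpha_1\zeta$.

The coefficient of $\zeta^{-1}$ gives $(\frac\varepsilon2\hat C+\alpha_{-1})\psi_0=0$. So $\psi_0$ represents a $C$-invariant subspace, which is a coordinate subspace with some index set $I$. The $I$-component of the constant term gives $\alpha_0=-\sum_{j\in I}S_{jj}$. In the same way, the coefficients of $\zeta^{e+1}$ and $\zeta^e$ give $\ii e=\alpha_0+\sum_{j\in I'}S_{jj}$ for some index set $I'$. The right side is real, so $e=0$. Then $\hat S\psi_0=-\alpha_0\psi_0$, and the coordinate subspace is $S$-invariant. This contradicts strong connectivity.

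Next let $G=\sum G^{(j)}\zeta^j$ be a nonzero solution, with highest index $e$. The coefficient of $\zeta^{e+1}$ gives $\varepsilon(s_1)CG^{(e)}=\varepsilon(s_2)G^{(e)}C$. Hence $G^{(e)}$ is diagonal and $\varepsilon(s_1)=\varepsilon(s_2)$. The diagonal of the coefficient of $\zeta^e$ gives
$$\ii e\,G^{(e)}_{jj}=\big(S_{jj}(s_1)-S_{jj}(s_2)\big)G^{(e)}_{jj},$$
so $e=0$. The lowest index is zero for the same reason. Thus $G$ is constant and diagonal, with $S(s_1)G=GS(s_2)$, and the converse is clear. The kernel of $G$ is an $S(s_2)$-invariant coordinate subspace, so $G$ is invertible. Two independent solutions would have a nonzero singular linear combination, which proves uniqueness. \hfill$\Box$

{\it Proof of Theorem~\ref{thm:mod}.} For part 1, case (b) of Theorem~\ref{thm:main} applies, and Lemma~\ref{lem:mod} turns \eqref{eq:hautus} into a linear dependence among the $G_iB(s_i)$. Such a dependence obstructs controllability for any $l$, by the proof of (i)$\Rightarrow$(ii). A minimal dependent set of $n\times m$ matrices has at most $nm+1$ elements.

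For part 2 we verify case (c). Let $v=(\delta S,\delta\varepsilon)$, with $\delta S$ symmetric, satisfy
$$\delta S+\delta\varepsilon\,C\cos t=\dot\Theta+[\Theta,S+\varepsilon C\cos t],\qquad\Theta=\sum\Theta^{(j)}\zeta^j .$$
Suppose that $e\ge1$ and $\Theta^{(j)}=0$ for $j>e$. The coefficient of $\zeta^{e+1}$ shows that $\Theta^{(e)}$ is diagonal. The diagonal of the coefficient of $\zeta^e$ then gives $\Theta^{(e)}=0$ if $e\ge2$, and $\Theta^{(1)}=\delta\varepsilon\,C/(2\ii)$ if $e=1$. Treating negative indices likewise, we find $\Theta=\Theta^{(0)}+\delta\varepsilon\,C\sin t$. The equation reduces to
$$\delta S=[\Theta^{(0)},S]+\varepsilon[\Theta^{(0)},C]\cos t+\delta\varepsilon\,[C,S]\sin t .$$
Since $[C,S]\ne0$, we get $\delta\varepsilon=0$. Also $\Theta^{(0)}$ is diagonal, so $\delta S=[\Theta^{(0)},S]$ is antisymmetric as well as symmetric. Hence $v=0$, and case (c) applies.

Finally, let $S_1G=GS_2$, where $G=\diag(g_j)$ is invertible and $S_1,S_2$ are symmetric with positive off-diagonal entries. The $(j,k)$ and $(k,j)$ entries give $g_j/g_k=g_k/g_j>0$. So $G$ is scalar and $S_1=S_2$. By Lemma~\ref{lem:mod}, a solution of \eqref{eq:hautus} has $G_1$ scalar and $G_i=0$ for $i\ge2$. Condition (iii) therefore says exactly that $B$ never vanishes. \hfill$\Box$

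\section{Conclusion}
For separated rational ensembles satisfying (a), (b) or (c), the closure of the reachable set is determined by subfamilies of bounded size, and controllability is decided by a rank condition on the coefficients. The reason is that the annihilator of the reachable set is invariant under monodromy and sectorial projections. Unlike analytic time-invariant ensembles, these systems can be controllable with many parameters. What is limited is the number of isomonodromic directions. In the analytic setting of case (c), the test holds when there is none, it can fail when there is one, and two on an open set preclude controllability if $B$ is smooth. A general criterion for exactly one such direction remains open, as does the case in which the gap condition \eqref{eq:gap} fails.

\appendices
\section{}\label{apd}
We prove Proposition~\ref{prop:frames}. The construction is the classical block diagonalization of Sibuya (see \cite{Wasow}), carried out on a half-plane with bounds uniform in $s$.

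Fix $t_*\in\Sigma$. For small $\delta>0$, condition \eqref{eq:gap} holds for each $\omega'\in\{\pm\omega,\pm\omega e^{\ii\delta}\}$. For each $\omega'$, take each of the $r$ branches $z=(w/\omega')^{1/r}$ on $\re w>R-1$, and lift the resulting map $w\mapsto t$ to a map $\tau$ into $\mathcal U$. The corresponding open sectors cover all directions of the $z$-plane. The images of $\re w\ge R$ cover a neighborhood of $z=\infty$. The bound on $B(\tau(w),s)$ holds because $B$ is rational in $t$. In case (c), let $s$ range over a complex neighborhood of $K$ on which \eqref{eq:gap} persists for the four values of $\omega'$.

With primes denoting $d/dw$, equation \eqref{eq:normal} becomes
$$Y'=(Q'+\tilde E)Y,\qquad\|\tilde E\|\le c/|w|,\qquad q_j'=\lambda_j/\omega'+O(|w|^{-1/r}).$$
Put $q_{jk}=q_j-q_k$ for $j\ne k$. By \eqref{eq:gap} there are $\eta>0$ and signs $\sigma_{jk}=\pm1$ such that, for all large $R$, we have $\re(\ii\sigma_{jk}q_{jk}')\ge\eta$ for $\re w>R-1$ and all $s$.

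We seek $Y=(I+Z)\tilde Y$, where $Z$ has zero diagonal blocks. Let $\Delta$ be the block diagonal part of $\tilde E(I+Z)$. We obtain $\tilde Y'=(Q'+\Delta)\tilde Y$ provided that
\begin{equation}\label{eq:ric}
Z'=[Q',Z]+F(Z),\qquad F(Z)=\tilde E(I+Z)-\Delta-Z\Delta .
\end{equation}
The matrix $F(Z)$ also has zero diagonal blocks. Consider the integral equations
$$Z_{jk}(w)=-\ii\sigma_{jk}\int_0^\infty e^{q_{jk}(w)-q_{jk}(w+\ii\sigma_{jk}y)}\,F(Z)_{jk}(w+\ii\sigma_{jk}y)\,dy .$$
The exponential has modulus at most $e^{-\eta y}$. On the ball $\|Z\|\le1/2$, both $F$ and its Lipschitz constant are $O(1/R)$. For large $R$, the right side is therefore a contraction of this ball in the space of bounded functions that are holomorphic in $\re w>R-1$ and Borel in $s$. In case (c) we use functions holomorphic in $s$ as well. Differentiation along vertical lines shows that the fixed point solves \eqref{eq:ric}.

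Let $V$ solve $V'=\Delta V$, $V(R)=I$. It is block diagonal, so it commutes with $Q$, and $Ve^Q$ is a fundamental matrix for $\tilde Y$. On the segment from $R$ to a point $w$ with $\re w\ge R$, every point $w_1$ satisfies $|w_1|\ge\max(R,|w_1-R|)$. Since $\|\Delta(w_1)\|=O(1/|w_1|)$, Gronwall's inequality bounds $V^{\pm1}$ by a fixed power of $|w|$.

Thus $W=H(I+Z)V$ and its inverse have polynomial growth, and $We^Q$ is a fundamental matrix of the original system. The factorization \eqref{eq:frame} holds with $\hat\lambda_j=\lambda_j/\omega'$ and
$$\Gamma(s)=e^{-Q(R,s)}\,W(R,s)^{-1}\,\Phi(\tau(R),0;s).$$
This matrix and its inverse are bounded, and they have the required regularity in $s$. \hfill$\Box$

\end{document}
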